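\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\Large Optimal regularity for the growth rates\\[2pt] of intrinsic volumes of convex sets}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jog and Anantharam showed that the $\lfloor n\theta\rfloor^{\text{th}}$ intrinsic volumes of the typical sets of a log-concave random variable grow at an exponential rate that is continuous in $\theta$. We determine how regular such rates must be. For any sequence of compact convex sets $K_n\subseteq\R^n$ whose rate exists and is finite on $(0,1)$, the rate has a locally Lipschitz derivative there. This is best possible: on a suitable interval, super-multiplicative convex typical sets of the Laplace distribution realize every measurable second derivative with values in a fixed range. For the particular typical sets used by Jog and Anantharam, the rate is real-analytic on $(0,1)$. Our main tool is a dimension-free lower bound on the variance of the intrinsic volume distribution of a convex set. It also yields the reverse Alexandrov--Fenchel inequality $V_j/V_{j-1}-V_{j+1}/V_j\le 15\,j^{-1/2}V_j^{1/j}$ for every compact convex set of dimension at least $j\ge1$.
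\end{abstract}

\section{Introduction}

Typical sets connect information theory with convex geometry. The differential entropy $h(X)$ is the exponent of the volume of the typical sets of $X$, and these sets may be chosen convex when $X$ is log-concave. A convex set has other measures of size besides its volume $|\cdot|$. Let $B_j$ be the Euclidean unit ball of $\R^j$. The \emph{intrinsic volumes} $V_0(K),\dots,V_n(K)$ of a nonempty compact convex set $K\subseteq\R^n$ are defined by Steiner's formula
\[
|K+rB_n|=\sum_{j=0}^n V_{n-j}(K)\,|B_j|\,r^j ,\qquad r\ge0,
\]
and we set $V_j(K):=0$ for $j>n$. The basic constraint on these numbers is the following:

\begin{theorem}[Alexandrov--Fenchel inequality \cite{Sch}]\label{thm:AF}
The sequence $V_j(K)/V_j(B_n)$, $0\le j\le n$, is log-concave, and it is positive exactly for $j\le\dim K$. In particular, the sequence $V_j(K)$ is log-concave.
\end{theorem}

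Let $X$ be a real random variable with density $e^{-\Phi}$, where $\Phi:\R\to\R\cup\{+\infty\}$ is convex and lower semicontinuous. Jog \& Anantharam \cite{JA} considered the convex typical sets
\[
\cT_n^\epsilon:=\Big\{x\in\R^n:\ \sum_{i=1}^n\Phi(x_i)\le n(h(X)+\epsilon)\Big\}.
\]
Their main theorem states that the \emph{intrinsic entropy}
\begin{equation}\label{eq:hX}
h_X(\theta):=\lim_{\epsilon\to0_+}\lim_{n\to\infty}\frac1n\log V_{\lfloor n\theta\rfloor}(\cT_n^\epsilon)
\end{equation}
exists and is continuous on $[0,1]$. Inside $(0,1)$, the proof uses Theorem \ref{thm:AF}, an exponential upper bound, and the \emph{super-multiplicative} property $\cT_m^\epsilon\times\cT_n^\epsilon\subseteq\cT_{m+n}^\epsilon$. It therefore applies to many other families of convex sets. In this paper we ask how far continuity can be improved, both for $h_X$ and in that generality.

\begin{definition}[Profile]
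A sequence of nonempty compact convex sets $K_n\subseteq\R^n$ has \emph{profile} $f:(0,1)\to\R$ if
\[
f(\theta)=\lim_{n\to\infty}\frac1n\log V_{\lfloor n\theta\rfloor}(K_n)\qquad\text{for all }\theta\in(0,1).
\]
Note that a profile is finite by definition.
\end{definition}

\begin{definition}[Typical sequence]\label{def:typical}
The sequence $\{K_n\}$ is \emph{typical for $X$} if the sets $\tilde\cT_n^\epsilon:=(1+\epsilon)K_n$ meet the two requirements for typical sets proposed in \cite[Section 6]{JA}:
\[
\lim_{\epsilon\to0_+}\lim_{n\to\infty}\frac1n\log|\tilde\cT_n^\epsilon|=h(X),
\qquad
\lim_{n\to\infty}P(X^n\in\tilde\cT_n^\epsilon)=1\ \text{ for all }\epsilon>0 .
\]
Here $X^n$ is a vector of $n$ independent copies of $X$.
\end{definition}

If $\{K_n\}$ has a profile, then by homogeneity it equals the limit \eqref{eq:hX} computed with $\tilde\cT_n^\epsilon$. The next two examples show what Theorem \ref{thm:AF} and super-multiplicativity can say about regularity.

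\begin{example}\label{ex:ball}
The balls $\sqrt n\,B_n$ are typical for the standard Gaussian. Their profile is \cite{JA}
\[
f_B(\theta)=-\theta\log\theta-\frac{1-\theta}2\log(1-\theta)+\frac\theta2\log 2\pi e .
\]
By Theorem \ref{thm:AF}, $f-f_B$ is concave for every profile $f$.
\end{example}

\begin{example}\label{ex:corner}
Let $k$ be any continuous concave function on $[0,1]$ with $k(0)=0$, and put $\mu_n(j):=V_j(\sqrt n\,B_n)\,e^{nk(j/n)}$. The balls are super-multiplicative and $k$ is concave, so these sequences satisfy the convolution inequality $\mu_m\star\mu_n\le\mu_{m+n}$ on which \cite{JA} is based. They also satisfy the conclusion of Theorem \ref{thm:AF}. By a theorem of Shephard \cite{She}, the numbers $\mu_n(j)/V_j(B_n)$ are even the mixed volumes of a pair of convex bodies. Their growth rate is $f_B+k$, which may have a dense set of corners.
\end{example}

To exclude corners, one needs an inequality that runs opposite to Theorem \ref{thm:AF} and uses the Euclidean structure. The closest earlier results that we know of are as follows:
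\begin{enumerate}
\item \textbf{Explicit profiles:} Kabluchko, Marynych \& Prochno \cite{KMP} computed the profiles of $\ell_p$ balls. Sadok \cite{Sad} obtained a variational formula for Orlicz balls whose defining function is even, $C^1$, and $C^2$ away from the origin. For general convex sets, the known property of a profile is concavity \cite[Remark 2.20]{KMP}.
\item \textbf{Variance of intrinsic volumes:} Lotz et al.\ \cite{LMNPT} studied the random variable $Z_K$ with
\[
P(Z_K=j)=\frac{V_j(K)}{W(K)},\qquad W(K):=\sum_jV_j(K),
\]
and bounded its variance from above. Aravinda, Marsiglietti \& Melbourne \cite{AMM} improved the bound to $\Var Z_K\le EZ_K$. For convex cones, Goldstein, Nourdin \& Peccati \cite{GNP} proved a lower bound in terms of the mean of a projected Gaussian vector.
\item \textbf{Reverse inequalities:} Already in $\R^3$, Theorem \ref{thm:AF} is not the only constraint on intrinsic volumes; finding the others is Blaschke's problem \cite{SY}. Converses valid in high dimension involve an additional parameter, such as the circumradius \cite{BH} or the normalized variance of the support function \cite{PPV}.
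\end{enumerate}

Our main result identifies the optimal regularity.

\begin{theorem}\label{thm:main}
The following statements hold:
\begin{enumerate}
\item[(A)] Every profile $f$ is differentiable on $(0,1)$, and $f'$ is locally Lipschitz. Wherever $f''(\theta)$ exists,
\begin{equation}\label{eq:twosided}
\frac1\theta+\frac1{2(1-\theta)}\ \le\ -f''(\theta)\ \le\ \frac{2e}{\theta}\exp\Big(\frac{2f(\theta)}\theta-2f'(\theta)\Big).
\end{equation}
\item[(B)] For every real log-concave random variable $X$, the function $h_X$ is real-analytic on $(0,1)$.
\item[(C)] There are a nondegenerate closed interval $I\subset(0,1)$ and constants $0<\alpha<\beta$ with the following property. For every measurable $w:I\to[\alpha,\beta]$, there is a super-multiplicative sequence of compact convex sets, typical for the Laplace density $\frac12e^{-|x|}$, whose profile exists and satisfies $-f''=w$ almost everywhere on $I$.
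\end{enumerate}
\end{theorem}

The left inequality in \eqref{eq:twosided} is the concavity from Example \ref{ex:ball}. The right inequality is the new one, and for $f_B$ it is sharp at every $\theta$ up to an absolute factor (Remark \ref{rem:sharp}). In part (C) we may take $w$ increasing with a jump at every rational interior point of $I$, and then $f''$ fails to exist at all these points. Thus the regularity in part (A) cannot be improved, even for super-multiplicative typical sets of one fixed distribution. Part (C) also shows that the growth rate depends on the choice of typical sets, contrary to the expectation in \cite[Section 6]{JA}. Part (B) rests on a formula closely related to Sadok's, but requires no smoothness, symmetry or finiteness of $\Phi$.

Part (A) comes from an inequality that holds in each dimension. As in \cite{JA}, we work with the generating function
\[
G_K(t):=\log\sum_{j=0}^nV_j(K)e^{jt}.
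\]
Its derivatives $G_K'(t)$ and $G_K''(t)$ are the mean and variance of $Z_{e^tK}$.

\begin{theorem}\label{thm:var}
Let $K\subseteq\R^n$ be nonempty, compact and convex. For all $t\in\R$ and $\tau\ge0$,
\begin{equation}\label{eq:var}
G_K(t-\tau)-G_K(t)+\tau G_K'(t)\le\big(e^{2\tau}-1-\tau\big)\,G_K''(t).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:reverse}
Let $K$ be a compact convex set with $\dim K\ge1$.
\begin{enumerate}
\item[(i)] $\displaystyle \Var Z_K\ge\frac{EZ_K}{2e}\,W(K)^{-2/EZ_K}$.
\item[(ii)] For $1\le j\le\dim K$,
\[
0\le\frac{V_j(K)}{V_{j-1}(K)}-\frac{V_{j+1}(K)}{V_j(K)}\le\frac{15}{\sqrt j}\,V_j(K)^{1/j}.
\]
For no $j$ can the constant $15$ be replaced by one smaller than $0.48$.
\end{enumerate}
\end{corollary}

When $j=\dim K$, statement (ii) is the isoperimetric inequality up to an absolute constant.

Section \ref{sec:var} proves Theorem \ref{thm:var} and its corollary. Parts A, B and C of Theorem \ref{thm:main} are proved in Sections \ref{sec:A}, \ref{sec:B} and \ref{sec:C}, and Section \ref{sec:conclusion} lists two open problems. The proofs of four technical lemmas are in the appendices.

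\section{A lower bound on the variance}\label{sec:var}

We use the following standard facts \cite{Sch}. The functional $V_j$ is monotone, homogeneous of degree $j$, and continuous in the Hausdorff metric. Moreover $V_0=1$ and $G_{K\times L}=G_K+G_L$. We also use Hadwiger's formula \cite{Had}, which in our notation reads
\begin{equation}\label{eq:hadwiger}
G_K(t)=nt+\log\int_{\R^n}e^{-d(y,K)^2/2a}\,dy,\qquad a=a(t):=\frac{e^{-2t}}{2\pi}.
\end{equation}
Here $d(y,K)$ is the Euclidean distance from $y$ to $K$. The support function of $K$ is $H_K(p):=\max_{x\in K}\ip xp$. For a vector field $\eta$ we write $(\nabla\eta)_{ik}=\partial_k\eta_i$, and matrices carry the Hilbert--Schmidt inner product.

By continuity, it suffices to prove \eqref{eq:var} for $n$-dimensional polytopes. By scaling, it suffices to prove it at $t_0:=-\frac12\log2\pi$, where $a=1$. Fix such a polytope $K$ and set
\[
m:=n-G_K'(t_0),\qquad \sigma^2:=G_K''(t_0).
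\]

The idea of the proof is to normalize the integrand of \eqref{eq:hadwiger} and run the heat flow from it. If $\sigma^2$ is small, we show that the Fisher information decays almost as fast as that of an $m$-dimensional Gaussian. This bounds the integral \eqref{eq:hadwiger} for every $a>1$.

\subsection{A log-concave random vector}

Let $\varphi(y):=\frac12d(y,K)^2$. This function is convex, and its gradient is the $1$-Lipschitz field $v(y):=y-\pi_K(y)$, where $\pi_K(y)$ is the point of $K$ nearest to $y$. Let $Y$ have density proportional to $e^{-\varphi}$. Functions inside an expectation are evaluated at $Y$ unless stated otherwise. The link between $\varphi(Y)$ and intrinsic volumes in the next lemma is the one used in \cite{LMNPT}.

\begin{lemma}\label{lem:moments}
The matrix $\nabla v$ is an orthogonal projection almost everywhere, and
\[
E\|v\|^2=E\|\nabla v\|^2=m,\qquad 4\Var\varphi(Y)=2m+\sigma^2,\qquad EH_K(v)=n-m .
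\]
\end{lemma}

\begin{proof}
The sets $\operatorname{relint}F+\mathcal N_F$ partition $\R^n$, where $F$ runs over the nonempty faces of $K$, including $K$, and $\mathcal N_F$ is the normal cone at $F$. On such a set, $v(y)$ is the $\mathcal N_F$-component of $y$. So $\nabla v$ is there an orthogonal projection of rank $n-j$, where $j=\dim F$.

The integral of $e^{-\varphi}$ over this set is $(2\pi)^{(n-j)/2}$ times the product of the $j$-volume of $F$ and its external angle. The sum of these products over the $j$-faces is $V_j(K)$ \cite{Sch}. Hence the dimension $Z$ of the face selected by $Y$ has law proportional to $V_j(K)e^{jt_0}$, so that $E(n-Z)=m$ and $\Var Z=\sigma^2$.

Given the face, $v(Y)$ is a standard Gaussian vector of dimension $n-Z$ conditioned to lie in a cone. Thus $\|v(Y)\|^2=2\varphi(Y)$ is conditionally $\chi^2$ with $n-Z$ degrees of freedom, which gives the first two statements. For the last one, note that $H_K(v(y))=\ip{\pi_K(y)}{v(y)}=\ip y{v(y)}-\|v(y)\|^2$, and that $E\ip Y{v(Y)}=n$ by integration by parts.
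\end{proof}

Let $\cH$ be the closure of $C_c^\infty(\R^n;\R^n)$ in the weighted Sobolev space with inner product
\[
\ip\xi\eta_\cH:=E\ip\xi\eta+E\ip{\nabla\xi}{\nabla\eta}.
\]
Since $v$ is Lipschitz and $Y$ has Gaussian tails, truncation and mollification show that $v\in\cH$. By Lemma \ref{lem:moments}, $\|v\|_\cH^2=2m$.

\begin{lemma}\label{lem:resolvent}
There is a field $\xi\in\cH$ with $\ip\xi v_\cH=0$ and $\|\xi\|_\cH^2\le\sigma^2$, such that
\begin{equation}\label{eq:resolvent}
E\ip{\nabla v+\nabla\xi}{\nabla\eta}=E\ip{v-\xi}\eta\qquad\text{for all }\eta\in\cH .
\end{equation}
\end{lemma}

\begin{proof}
For $\eta\in C_c^\infty(\R^n;\R^n)$, put $\delta\eta:=\ip v\eta-\operatorname{div}\eta$. Integration by parts gives
\begin{equation}\label{eq:ibp}
E[u\,\delta\eta]=E\ip{\nabla u}\eta
\end{equation}
for every locally Lipschitz function $u$. We have $\partial_k(\delta\eta)=\ip{\partial_kv}\eta+\delta(\partial_k\eta)$ almost everywhere. Using \eqref{eq:ibp} twice gives Bochner's identity, and hence a bound:
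\[
E(\delta\eta)^2=E\ip{(\nabla v)\eta}\eta+E\sum_{i,k}\partial_i\eta_k\,\partial_k\eta_i\ \le\ \|\eta\|_\cH^2 .
\]
Taking $u=1$ and $u=\varphi$ in \eqref{eq:ibp}, and applying Lemma \ref{lem:moments}, we obtain
\[
2E\ip v\eta=2\Cov(\varphi,\delta\eta)\le\sqrt{2m+\sigma^2}\,\|\eta\|_\cH .
\]
By the Riesz representation theorem, there is $\zeta\in\cH$ with $\|\zeta\|_\cH^2\le2m+\sigma^2$ and $\ip\zeta\eta_\cH=2E\ip v\eta$ for all $\eta\in\cH$. With $\xi:=\zeta-v$, this equation is \eqref{eq:resolvent}. The choice $\eta=v$ gives $\ip\zeta v_\cH=2m=\|v\|_\cH^2$. So $\xi$ is orthogonal to $v$, and $\|\xi\|_\cH^2=\|\zeta\|_\cH^2-2m\le\sigma^2$.
\end{proof}

\subsection{Fisher information along the heat flow}

Let $N$ be a standard Gaussian vector independent of $Y$, and let $Y_s:=Y+\sqrt s\,N$ for $s>0$. Write $p_s$ for the density of $Y_s$, and set $\rho_s:=-\nabla\log p_s$. The Fisher information of $Y_s$ is $J(Y_s):=E\|\rho_s(Y_s)\|^2$. We need two classical identities \cite{Sta,Bla}, of which the second is de Bruijn's:
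\begin{equation}\label{eq:score}
\rho_s(Y_s)=E[v(Y)\mid Y_s],\qquad h(Y_s)=h(Y)+\frac12\int_0^sJ(Y_r)\,dr .
\end{equation}

The next lemma is the key step. Its proof follows Blachman's proof of Stam's inequality, with a scalar weight replaced by the random matrix $\nabla v+\nabla\xi$. Related devices are the variational formula for Fisher information of Ball, Barthe \& Naor \cite{BBN}, and the Hilbert space construction of Stein kernels by Courtade, Fathi \& Pananjady \cite{CFP}.

\begin{lemma}\label{lem:fisher}
For all $s>0$, we have $\displaystyle J(Y_s)\le\frac{m+s\sigma^2}{1+s}$.
\end{lemma}

\begin{proof}
Let $M:=(\nabla v+\nabla\xi)(Y)$ and $D:=s^{-1/2}MN-(v-\xi)(Y)$. For $\eta\in C_c^\infty(\R^n;\R^n)$,
\[
s^{-1/2}E\ip{MN}{\eta(Y_s)}\stackrel{(a)}=E\ip M{\nabla\eta(Y_s)}\stackrel{(b)}=E\ip{(v-\xi)(Y)}{\eta(Y_s)} .
\]
Step $(a)$ is Gaussian integration by parts, conditionally on $Y$. Step $(b)$ is \eqref{eq:resolvent} for the field $\eta(\cdot+\sqrt sN)$, conditionally on $N$. Hence $E[D\mid Y_s]=0$, and so $\rho_s(Y_s)=E[v(Y)+bD\mid Y_s]$ for every $b\in\R$.

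Take $b=s/(1+s)$, for which $b^2/s=b(1-b)$. By Jensen's inequality and the independence of $N$ and $Y$,
\begin{align*}
J(Y_s)&\le E\|(1-b)v+b\xi\|^2+b(1-b)E\|\nabla v+\nabla\xi\|^2\\
&=(1-b)m+2b(1-b)\ip\xi v_\cH+b^2E\|\xi\|^2+b(1-b)E\|\nabla\xi\|^2\\
&\le(1-b)m+b\sigma^2,
\end{align*}
where we used Lemmas \ref{lem:moments} and \ref{lem:resolvent}.
\end{proof}

To return from the heat flow to intrinsic volumes, we use a special case of the functional form of Minkowski's first inequality \cite{CF,CK}.

\begin{lemma}[Proof in Appendix \ref{app:minkowski}]\label{lem:minkowski}
For all $a,s>0$,
\[
\log\int_{\R^n}e^{-\varphi/a}\le h(Y_s)-n+EH_K(\rho_s(Y_s))+\frac a2J(Y_s).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Let $\tau>0$ and $s:=e^{2\tau}-1$, so that $a(t_0-\tau)=1+s$. Since $H_K$ is convex, \eqref{eq:score} and Lemma \ref{lem:moments} give $EH_K(\rho_s(Y_s))\le n-m$. Also $\log\int e^{-\varphi}=h(Y)-E\varphi=h(Y)-m/2$. Therefore
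\begin{align*}
n\tau+G_K(t_0-\tau)-G_K(t_0)
&\stackrel{(a)}=\log\int e^{-\varphi/(1+s)}-\log\int e^{-\varphi}\\
&\stackrel{(b)}\le\frac12\int_0^sJ(Y_r)\,dr+\frac{1+s}2J(Y_s)-\frac m2\\
&\stackrel{(c)}\le\frac m2\log(1+s)+\frac{\sigma^2}2\big(s-\log(1+s)\big)+\frac{s\sigma^2}2\\
&=m\tau+(e^{2\tau}-1-\tau)\sigma^2 .
\end{align*}
Here $(a)$ is \eqref{eq:hadwiger}, step $(b)$ uses Lemma \ref{lem:minkowski} and de Bruijn's identity, and $(c)$ is Lemma \ref{lem:fisher}. Since $n-m=G_K'(t_0)$, this is \eqref{eq:var}.
\end{proof}

\subsection{Consequences in a fixed dimension}

\begin{proof}[Proof of Corollary \ref{cor:reverse}]
Since $V_0=1$, we have $G_K\ge0$. So \eqref{eq:var} implies
\begin{equation}\label{eq:weak}
\tau G_K'(t)-G_K(t)\le e^{2\tau}G_K''(t).
\end{equation}
Choosing $\tau=G_K(t)/G_K'(t)+\frac12$ yields
\begin{equation}\label{eq:ode}
G_K''(t)\ge\frac{G_K'(t)}{2e}\exp\Big(-\frac{2G_K(t)}{G_K'(t)}\Big),
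\end{equation}
and the case $t=0$ is statement (i).

For (ii), write $V_i=V_i(K)$, $r:=V_j/V_{j-1}$ and $V_{j+1}/V_j=(1-\epsilon)r$. By log-concavity $\epsilon\in[0,1]$, and we may assume $\epsilon>0$. Put $q:=1-\epsilon/2$ and define $t$ by $e^{-t}=qr$. Let $Z:=Z_{e^tK}$ and $p_i:=P(Z=i)$. Then $p_{j-1}/p_j=q$ and $p_{j+1}/p_j=(1-\epsilon)/q\le q$. By log-concavity, $p_{j\pm(k+1)}\le q\,p_{j\pm k}$ for all $k\ge0$, and hence $P(|Z-j|\ge k)\le q^{k-1}$ for $k\ge1$. Summing geometric series, we get
\[
\frac1{p_j}\le\frac4\epsilon,\qquad E|Z-j|\le\frac2\epsilon,\qquad \Var Z\le E(Z-j)^2\le\frac8{\epsilon^2}.
\]
Let $\Delta:=t+\frac1j\log V_j$, so that $G_K(t)=j\Delta-\log p_j$. Log-concavity gives $V_j\ge r^j$, so $\Delta\ge0$. Inequality \eqref{eq:weak} with $\tau=\Delta+\frac12$ now gives
\[
\frac j2\le\frac{8e^{2\tau}}{\epsilon^2}+\frac{2\tau}\epsilon+\log\frac4\epsilon\le\frac{10e^{2\tau}}{\epsilon^2}
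=\frac{10e\,V_j^{2/j}}{(\epsilon qr)^2}\le\frac{40e\,V_j^{2/j}}{(\epsilon r)^2}.
\]
Since $80e<15^2$, the bound on $\epsilon r$ follows.

For $K=B_j$, the difference of ratios equals $2/j$, while $V_j^{1/j}\le\sqrt{2\pi e/j}$. So the constant must be at least $2/\sqrt{2\pi e}>0.48$.
\end{proof}

\section{Proof of the main theorem: Part A}\label{sec:A}

For a sequence of nonempty compact convex sets $K_n\subseteq\R^n$, write $g_n:=G_{K_n}/n$. The following lemma is a variant of the convergence results in \cite[Sections 2 and 3]{JA}.

\begin{lemma}[Proof in Appendix \ref{app:legendre}]\label{lem:legendre}
The following statements hold:
\begin{enumerate}
\item[(i)] If $\{K_n\}$ has profile $f$, then for every $t\in\R$,
\[
\lim_{n\to\infty}g_n(t)=\Lambda(t):=\sup_{0<\theta<1}\{f(\theta)+t\theta\}<\infty .
\]
\item[(ii)] If every $K_n$ contains an $n$-dimensional cube of a fixed side $\ell>0$, and $g_n$ converges pointwise to a finite function, then $\{K_n\}$ has a profile.
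\end{enumerate}
\end{lemma}

A corner of $f$ corresponds to an interval on which $\Lambda$ is affine. Theorem \ref{thm:var} rules this out:

\begin{lemma}\label{lem:strict}
Let $f$ be a profile. Then $\Lambda$ is continuously differentiable, $\Lambda'$ is an increasing homeomorphism of $\R$ onto $(0,1)$, and for $t_1<t_2$,
\begin{equation}\label{eq:strict}
\Lambda'(t_2)-\Lambda'(t_1)\ge\int_{t_1}^{t_2}\frac{\Lambda'(t)}{2e}\exp\Big(-\frac{2\Lambda(t)}{\Lambda'(t)}\Big)\,dt .
\end{equation}
Moreover, $f$ is differentiable and $-f'$ is the inverse of $\Lambda'$.
\end{lemma}

\begin{proof}
Since $f-f_B$ is concave, $f$ is strictly concave, and its slopes tend to $+\infty$ at $0$ and to $-\infty$ at $1$. So the supremum defining $\Lambda(t)$ is attained at a unique point of $(0,1)$, and the convex function $\Lambda$ is $C^1$. Furthermore, $\Lambda'(t)=\theta$ if and only if $-t$ is a supergradient of $f$ at $\theta$. In particular, $\Lambda'$ maps $\R$ onto $(0,1)$.

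The functions $g_n$ are convex and their limit is differentiable, so $g_n'\to\Lambda'$ pointwise. For large $n$ we have $\dim K_n\ge1$. Dividing \eqref{eq:ode} by $n$ then gives
\[
g_n''\ge\frac{g_n'}{2e}\exp\Big(-\frac{2g_n}{g_n'}\Big).
\]
Integrating over $[t_1,t_2]$ and applying Fatou's lemma proves \eqref{eq:strict}. Hence $\Lambda'$ is strictly increasing, and $f$ has exactly one supergradient at each point. This gives the last statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(A)]
The integrand in \eqref{eq:strict} is continuous and positive. So the inverse of $\Lambda'$, which is $-f'$, is locally Lipschitz.

Suppose that $f''(\theta)$ exists. Apply \eqref{eq:strict} with $t_1=-f'(\theta)$ and $t_2=-f'(\theta+\epsilon)$, divide by $\epsilon$, and let $\epsilon\to0_+$. Since $\Lambda(t_1)=f(\theta)-\theta f'(\theta)$, we obtain
\[
1\ge-f''(\theta)\,\frac\theta{2e}\exp\Big(2f'(\theta)-\frac{2f(\theta)}\theta\Big).
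\]
This is the right inequality in \eqref{eq:twosided}. The left inequality is $f''\le f_B''$.
\end{proof}

\begin{remark}\label{rem:sharp}
We have $f_B'(\theta)=\frac12\log\big(2\pi(1-\theta)/\theta^2\big)$. So for $f=f_B$, the right side of \eqref{eq:twosided} is
\[
\frac{2e^2}\theta(1-\theta)^{-1/\theta}\le\frac{2e^3}{\theta(1-\theta)}\le-4e^3f_B''(\theta).
\]
Thus the bound is sharp up to the factor $4e^3$, uniformly in $\theta$.
\end{remark}

\section{Proof of the main theorem: Part B}\label{sec:B}

We first describe a way to compute $\Lambda$ for sets defined by sums over coordinates. As in \cite{Sad}, the constraint is replaced by a Lagrange multiplier. Working with \eqref{eq:hadwiger} rather than with curvatures lets us do so without smoothness.

Call $\phi:\R\to\R\cup\{+\infty\}$ a \emph{potential} if it is convex and lower semicontinuous, and $0<\int e^{-\phi}<\infty$. For a potential $\phi$ and $a=a(t)$, define
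\[
\tilde\phi(y):=\min_x\Big\{\phi(x)+\frac{(y-x)^2}{2a}\Big\},\qquad A(\phi,t):=t+\log\int_\R e^{-\tilde\phi}.
\]
Let $U$ be the minimizing $x$ when $y$ is drawn from the density proportional to $e^{-\tilde\phi}$. The choices $x=y$ and $x=0$ show that
\begin{equation}\label{eq:Alower}
A(\phi,t)\ge t+\log\int e^{-\phi},\qquad\text{and}\qquad A(\phi,t)\ge0\ \text{ if }\phi(0)=0 .
\end{equation}

\begin{lemma}[Proof in Appendix \ref{app:single}]\label{lem:single}
Let $\phi$ be a potential, let $t\in\R$, and let $U$ be as above.
\begin{enumerate}
\item[(i)] The law of $U$ gives positive mass to every Borel subset of $\{\phi<\infty\}$ of positive Lebesgue measure.
\item[(ii)] For every potential $\psi$, we have $A(\psi,t)\ge A(\phi,t)+\log Ee^{\phi(U)-\psi(U)}$.
\item[(iii)] If $K_n\subseteq\{x:\sum_i\phi(x_i)\le nc\}$, then $g_n(t)\le c+A(\phi,t)$. If in addition $c=E\phi(U)$, and $P(\gamma U^n\in K_n)\to1$ for every $\gamma\in(0,1)$, then $g_n(t)\to c+A(\phi,t)$.
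\end{enumerate}
\end{lemma}

Suppose that $\phi=\ip\lambda T$ for a vector-valued function $T$, that these are potentials for $\lambda$ in an open set, and that $A$ is $C^2$ in $\lambda$ there. By (ii), the function $A(\lambda,t)+\log Ee^{\ip{\lambda-\lambda'}{T(U)}}$ of $\lambda'$ is finite near $\lambda$, hence smooth, and touches $A(\lambda',t)$ from below at $\lambda'=\lambda$. Therefore
\begin{equation}\label{eq:touch}
\nabla_\lambda A=-ET(U),\qquad\nabla_\lambda^2A\succeq\Cov T(U).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(B)]
If $X$ is uniform on an interval of length $\ell$, then $h_X(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)+\theta\log\ell$ \cite{JA}, which is analytic. So assume that $X$ is not uniform, and translate it so that $\Phi$ is minimal at $0$. Put
\[
\Phi_0:=\Phi-\Phi(0),\qquad c:=h(X)-\Phi(0)>0,\qquad K_n:=\Big\{x:\sum_i\Phi_0(x_i)\le nc\Big\}.
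\]
By convexity, $K_n\subseteq\cT_n^\epsilon\subseteq(1+\epsilon/c)K_n$. Hence $\{K_n\}$ has profile $h_X$, as in \cite[Appendix C]{JA}. Write $A(\lambda,t):=A(\lambda\Phi_0,t)$ for $\lambda>0$.

\medskip\noindent\emph{Step 1: $A$ is real-analytic.}
For $z\in\R$, let $x(z)$ minimize $\Phi_0(x)+\frac12(z-x)^2$, and let $p(z):=z-x(z)$. Both functions are nondecreasing and $1$-Lipschitz, and $p(z)$ is a subgradient of $\Phi_0$ at $x(z)$. The map $z\mapsto y=x(z)+a\lambda p(z)$ is an increasing bi-Lipschitz bijection of $\R$, and $x(z)$ minimizes $\lambda\Phi_0(x)+(y-x)^2/2a$. Changing variables gives
\[
e^{A(\lambda,t)-t}=\int_\R\exp\Big(-\lambda\Phi_0(x(z))-\frac{a\lambda^2}2p(z)^2\Big)\big(x'(z)+a\lambda p'(z)\big)\,dz .
\]
Since $\Phi_0$ grows at least linearly, $\Phi_0(x(z))+p(z)^2$ grows at least linearly in $|z|$. So the integrals of $e^{-\lambda\Phi_0(x)-bp^2}$ against $x'\,dz$ and $p'\,dz$ are holomorphic in $(\lambda,b)$ when both have positive real part. This proves the claim.

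\medskip\noindent\emph{Step 2: $\lambda\mapsto\lambda c+A(\lambda,t)$ has a unique critical point, which is nondegenerate.}
By \eqref{eq:touch} and Lemma \ref{lem:single}(i), its derivative is $c-E\Phi_0(U)$, and its second derivative is at least $\Var\Phi_0(U)>0$. By \eqref{eq:Alower}, the function tends to $+\infty$ as $\lambda\to\infty$. If $X$ has unbounded support, it also tends to $+\infty$ as $\lambda\to0$, and we are done.

Suppose instead that the support is an interval $L$ of length $\ell<\infty$. As $\lambda\to0$, the value $\tilde\phi(y)$ decreases to $d(y,L)^2/2a$, and the minimizer tends to the point of $L$ nearest to $y$. By Fatou's lemma and lower semicontinuity, $\liminf_{\lambda\to0}E\Phi_0(U)\ge E\Phi_0(U_0)$. Here the law of $U_0$ is a mixture of the uniform law on $L$ and the uniform law on its two endpoints. By the convexity of $\Phi$ and Jensen's inequality,
\[
E\Phi(U_0)\ge\frac1\ell\int_L\Phi\ge-\log\Big(\frac1\ell\int_Le^{-\Phi}\Big)=\log\ell>h(X).
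\]
So the derivative is negative for small $\lambda$, and the critical point exists in this case too.

\medskip\noindent\emph{Step 3: Conclusion.}
By the implicit function theorem, the critical point $\lambda(t)$ is real-analytic. At this point $E\Phi_0(U)=c$, so $E\Phi_0(\gamma U)\le\gamma c<c$ for $\gamma\in(0,1)$. The law of large numbers gives $P(\gamma U^n\in K_n)\to1$. Lemma \ref{lem:single}(iii), applied to $\lambda(t)\Phi_0$, now yields
\[
\Lambda(t)=\lambda(t)c+A(\lambda(t),t).
\]
Thus $\Lambda$ is real-analytic, and $\Lambda''>0$ by \eqref{eq:strict}. Hence the inverse $-h_X'$ of $\Lambda'$ is real-analytic.
\end{proof}

\section{Proof of the main theorem: Part C}\label{sec:C}

In this section $X$ has density $\frac12e^{-|x|}$, and $T(x):=(|x|,x^2)$. Thus $ET(X)=(1,2)$ and $\cT_n^\epsilon=\{x:\sum_i|x_i|\le n(1+\epsilon)\}$. Our sets confine the empirical mean of $T$ to a planar convex set, whose boundary we shall bend according to $w$.

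Call $C\subseteq\{c\in\R^2:c_1\le1\}$ \emph{admissible} if it is closed and convex, meets $(0,\infty)^2$, and contains $c'$ whenever $c'\le c$ coordinatewise for some $c\in C$. Define
\[
K_n(C):=\Big\{x\in\R^n:\ \frac1n\sum_{i=1}^nT(x_i)\in C\Big\}.
\]

\begin{lemma}\label{lem:admissible}
If $C$ is admissible, then $\{K_n(C)\}$ is a super-multiplicative sequence of compact convex sets, and it has a profile. If also $(1,2)\in C$, the sequence is typical for $X$.
\end{lemma}

\begin{proof}
Each $K_n(C)$ is closed and lies in $\{x:\sum_i|x_i|\le n\}$. It is convex because the components of $T$ are convex and $C$ is convex and closed downwards. Convexity of $C$ also gives super-multiplicativity. So $G_{K_n(C)}(t)$ is superadditive in $n$, and $g_n(t)$ converges by Fekete's lemma. The limit is finite by Lemma \ref{lem:single}(iii) with $\phi(x)=|x|$. Since $K_n(C)$ contains the cube $K_1(C)^n$, Lemma \ref{lem:legendre}(ii) provides the profile.

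Suppose that $(1,2)\in C$. Then $ET(X/(1+\epsilon))$ is an interior point of $C$, so $P(X^n\in(1+\epsilon)K_n(C))\to1$. The volume exponent of $(1+\epsilon)K_n(C)$ exists by Fekete's lemma. It is at least $h(X)$ by the asymptotic equipartition property \cite{CT}. It is at most $h(X)+\epsilon$ because $(1+\epsilon)K_n(C)\subseteq\cT_n^\epsilon$.
\end{proof}

For $\lambda\in Q:=[0,\infty)^2\setminus\{0\}$ and $c\in(0,\infty)^2$, now write
\[
A(\lambda,t):=A(\ip\lambda T,t),\qquad\Psi(c,t):=\min_{\lambda\in Q}\{\ip\lambda c+A(\lambda,t)\}.
\]
Subscripts $t$, $c_1$, $c_2$ denote partial derivatives.

\begin{lemma}[Proof in Appendix \ref{app:base}]\label{lem:base}
The minimum is attained at a unique $\lambda=\lambda(c,t)$. There is a nonempty open set $\Omega$ of pairs $(c,t)$ on which $\lambda$ and $\Psi$ are smooth and the following hold:
\begin{enumerate}
\item[(i)] $\lambda_1,\lambda_2>0$, $\nabla_c\Psi=\lambda$, and $ET(U)=c$ for the variable $U$ attached to $(\ip\lambda T,t)$.
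\item[(ii)] The ratio $R:=\lambda_2/\lambda_1$ satisfies $R_t\ne0$.
\item[(iii)] $c_1<1$ and $c_1+Rc_2>1+2R$.
\item[(iv)] $0<\Psi_t<1$ and $\Psi_{tt}>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(C)]
\emph{Step 1: Choice of $\alpha$, $\beta$ and $I$.}
For $(c,t)\in\Omega$ and $u\in\R$, define
\[
\kappa(c,t,u):=\frac{1-u\Psi_{tt}}{\lambda_1R_t},\qquad
\nu(c,t,u):=uR_t+\kappa(c,t,u)\,(R_{c_2}-RR_{c_1}).
\]
Fix $(c^*,t^*)\in\Omega$, and set $\theta^*:=\Psi_t(c^*,t^*)$ and $u^*:=1/\Psi_{tt}(c^*,t^*)$. At $(c^*,t^*,u^*)$ we have $\kappa=0$ and $\nu=u^*R_t$. So when $u$ is slightly smaller than $u^*$, both $\kappa$ and $\nu$ have the sign of $R_t(c^*,t^*)$. By continuity, there are $0<\alpha<\beta<u^*$ and a closed ball $\mathcal B\subset\Omega$ centered at $(c^*,t^*)$ such that $\kappa$ and $\nu$ have this sign throughout $\mathcal B\times[\alpha,\beta]$.

For a measurable function $w$ with values in $[\alpha,\beta]$, consider the differential equation
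\begin{equation}\label{eq:flow}
\frac{dt}{d\theta}=w(\theta),\qquad\frac{dc}{d\theta}=\kappa(c,t,w(\theta))\,\big(-R(c,t),\,1\big),\qquad(c,t)(\theta^*)=(c^*,t^*).
\end{equation}
Its right side is bounded and Lipschitz in $(c,t)\in\mathcal B$, uniformly in $\theta$ and $w$. By Carath\'eodory's existence theorem, there is a closed interval $I\subset(0,1)$ centered at $\theta^*$, independent of $w$, on which \eqref{eq:flow} has a Lipschitz solution with values in $\mathcal B$.

\medskip\noindent\emph{Step 2: Identities along the solution.}
Write $R(\theta):=R(c(\theta),t(\theta))$. Almost everywhere on $I$, the chain rule gives $R'(\theta)=\nu$ and
\[
\frac d{d\theta}\Psi_t=w\Psi_{tt}+\kappa\,(\partial_t\lambda_2-R\,\partial_t\lambda_1)=w\Psi_{tt}+\kappa\lambda_1R_t=1 .
\]
Hence $\Psi_t(c(\theta),t(\theta))=\theta$. Since $\nabla_c\Psi=\lambda$ is orthogonal to $(-R,1)$, it follows that
\begin{equation}\label{eq:along}
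\frac d{d\theta}\Psi(c(\theta),t(\theta))=\theta\,w(\theta)\qquad\text{almost everywhere on }I .
\end{equation}

\medskip\noindent\emph{Step 3: The convex set.}
Let
\[
C:=\Big\{c\in\R^2:\ c_1\le1,\ \text{ and }\ c_1+R(\theta)c_2\le c_1(\theta)+R(\theta)c_2(\theta)\ \text{ for all }\theta\in I\Big\}.
\]
By Lemma \ref{lem:base}(i) and (iii), $C$ contains $(1,2)$ and is admissible. It also contains $c(\theta')$ for each $\theta'\in I$. Indeed $c_1(\theta')<1$, and for every $\theta\in I$,
\[
c_1(\theta')-c_1(\theta)+R(\theta)\big(c_2(\theta')-c_2(\theta)\big)=\int_\theta^{\theta'}\kappa(z)\big(R(\theta)-R(z)\big)\,dz\le0 .
\]
Here $\kappa(z)$ is the value of $\kappa$ along the solution, and the inequality holds because $\kappa$ and $R'=\nu$ have the same constant sign. By Lemma \ref{lem:admissible}, the sets $K_n:=K_n(C)$ are super-multiplicative and typical for $X$, and they have a profile $f$.

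\medskip\noindent\emph{Step 4: The profile.}
Fix $\theta\in I$, and let $\lambda=\lambda(c(\theta),t(\theta))$ and $\phi=\ip\lambda T$. By the definition of $C$, every $x\in K_n$ satisfies $\sum_i\phi(x_i)\le n\ip\lambda{c(\theta)}=nE\phi(U)$. For $\gamma\in(0,1)$, the point $ET(\gamma U)=(\gamma c_1(\theta),\gamma^2c_2(\theta))$ is interior to $C$, so $P(\gamma U^n\in K_n)\to1$. Lemma \ref{lem:single}(iii) gives
\[
\Lambda(t(\theta))=\Psi(c(\theta),t(\theta)).
\]
Differentiating and using \eqref{eq:along}, we find $\Lambda'(t(\theta))=\theta$ almost everywhere on $I$, and hence everywhere by continuity. By Lemma \ref{lem:strict}, $-f'(\theta)=t(\theta)$ on $I$. Thus $-f''=w$ almost everywhere on $I$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have found three levels of regularity on $(0,1)$. Numerical sequences that satisfy the convolution and Alexandrov--Fenchel inequalities can have growth rates with corners. Profiles of convex sets always have a locally Lipschitz derivative, and need not be any smoother. The intrinsic entropies of a real log-concave random variable are analytic.

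Two questions remain. First, the upper bound in \eqref{eq:twosided} can be written as $-(e^{2f'})'\le\frac{4e}\theta e^{2f/\theta}$. This is the limiting form of the inequality
\[
\Big(\frac{V_j}{V_{j-1}}\Big)^2-\Big(\frac{V_{j+1}}{V_j}\Big)^2\le\frac{C_0}j\,V_j^{2/j},
\]
which would strengthen Corollary \ref{cor:reverse}(ii). We do not know whether it holds for each individual $j$ with an absolute constant $C_0$. Second, part (C) prescribes $f''$ only on a small interval and within a small range. An exact description of all profiles would be a high-dimensional counterpart of Blaschke's problem.

\appendix

\section{Proof of Lemma \ref{lem:minkowski}}\label{app:minkowski}

Write $p_s=e^{-\chi}$, so that $\rho_s=\nabla\chi$. The function $\chi$ is smooth, and it is convex because convolution preserves log-concavity. The function $p_s(y)e^{\|y\|^2/2s}$ is a Laplace transform and hence log-convex, so $\rho_s$ is $(1/s)$-Lipschitz. Define
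\[
S(y):=\chi(y)-\ip y{\rho_s(y)}+H_K(\rho_s(y))+\frac a2\|\rho_s(y)\|^2 .
\]
Then $S(y)=O(1+\|y\|^2)$. Since $E\ip{Y_s}{\rho_s(Y_s)}=n$, the right side of the lemma equals $ES(Y_s)$.

Let $0<\epsilon<1$, $y=(1-\epsilon)x+\epsilon z$ and $p=\rho_s(y)$. We have
\[
\chi(x)\ge\chi(y)+\ip p{x-y},\qquad\frac{\varphi(z)}a\ge\ip pz-H_K(p)-\frac a2\|p\|^2,
\]
where the second inequality follows from $\ip pz\le H_K(p)+\|p\|\,d(z,K)$. Combining them gives
\[
(1-\epsilon)\chi(x)+\epsilon\,\varphi(z)/a\ge\chi(y)-\epsilon S(y).
\]
This is the hypothesis of the Pr\'ekopa--Leindler inequality \cite{Sch}, whose conclusion is
\[
Ee^{\epsilon S(Y_s)}=\int e^{-\chi+\epsilon S}\ge\Big(\int e^{-\chi}\Big)^{1-\epsilon}\Big(\int e^{-\varphi/a}\Big)^\epsilon=\Big(\int e^{-\varphi/a}\Big)^\epsilon .
\]
Since $Y_s$ has Gaussian tails, $\epsilon^{-1}\log Ee^{\epsilon S(Y_s)}\to ES(Y_s)$ as $\epsilon\to0_+$. \qed

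\section{Proof of Lemma \ref{lem:legendre}}\label{app:legendre}

Let $f_n$ be the piecewise linear function on $[0,\dim K_n/n]$ with $f_n(j/n)=\frac1n\log V_j(K_n)$. It is concave by Theorem \ref{thm:AF}.

(i) Since $f$ is finite, $\dim K_n/n\to1$. On a compact subinterval of $(0,1)$, the slopes of $f_n$ lie between the slope of a chord to its left and that of a chord to its right. We may take chords with endpoints of the form $\lfloor n\theta\rfloor/n$, and the slopes of such chords converge. So the $f_n$ are locally uniformly Lipschitz, and $f_n\to f$ locally uniformly on $(0,1)$. The concave function $f$ is bounded above, so $\Lambda$ is finite.

Fix $t$, and let $M_n:=\max_\theta\{f_n(\theta)+t\theta\}$. Then $M_n\le g_n(t)\le M_n+\frac1n\log(n+1)$, and $\liminf M_n\ge\Lambda(t)$. For $0<\epsilon<1$ and large $n$, concavity gives
\[
(1-\epsilon)M_n+\epsilon\Big(f_n\big(\tfrac12\big)+\tfrac t2\Big)\le\max_{\epsilon/2\le\theta\le1-\epsilon/2}\{f_n(\theta)+t\theta\}.
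\]
Letting $n\to\infty$ and then $\epsilon\to0$ shows that $\limsup M_n\le\Lambda(t)$.

(ii) By monotonicity, $\min(0,\log\ell)\le f_n\le g_n(0)$ on $[0,1]$. The $f_n$ are thus uniformly bounded and concave. So every subsequence has a further subsequence that converges locally uniformly on $(0,1)$ to a concave function $f$. The argument in (i) gives $\lim_ng_n(t)=\sup_\theta\{f(\theta)+t\theta\}$. Hence $f(\theta)=\inf_t\{\lim_ng_n(t)-t\theta\}$, which does not depend on the subsequence. It follows that $f_n\to f$ locally uniformly, and $f$ is the profile. \qed

\section{Proof of Lemma \ref{lem:single}}\label{app:single}

Let $u(y)$ be the minimizer in the definition of $\tilde\phi(y)$, and let $Y$ have density proportional to $e^{-\tilde\phi}$, so that $U=u(Y)$. The map $u$ is $1$-Lipschitz, and its range contains the interior of $\{\phi<\infty\}$. The function $\tilde\phi$ is finite and grows at least linearly and at most quadratically. Hence $Y$, $U$, $\tilde\phi(Y)$ and $\phi(U)$ have moments of all orders.

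(i) If $P(U\in L)=0$, then $u^{-1}(L)$ is Lebesgue null, and so is its image under the Lipschitz map $u$. This image contains the part of $L$ in the interior of $\{\phi<\infty\}$.

(ii) Using $u(y)$ as a competitor gives $\tilde\psi(y)\le\tilde\phi(y)+\psi(u(y))-\phi(u(y))$. Exponentiate and integrate.

(iii) Let $Y_1,\dots,Y_n$ be independent copies of $Y$, and let $U_i=u(Y_i)$. By \eqref{eq:hadwiger},
\[
g_n(t)=A(\phi,t)+\frac1n\log Ee^{S_n},\qquad S_n:=\sum_{i=1}^n\tilde\phi(Y_i)-\frac{d(Y^n,K_n)^2}{2a}.
\]
Let $x$ be the point of $K_n$ nearest to $Y^n$. Using its coordinates as competitors gives $S_n\le\sum_i\phi(x_i)\le nc$, which is the upper bound.

On the event $\gamma U^n\in K_n$, we have $S_n\ge\sum_i\big[\tilde\phi(Y_i)-(Y_i-\gamma U_i)^2/2a\big]$. The probability of this event tends to $1$, so the law of large numbers gives
\[
\liminf_{n\to\infty}\frac1n\log Ee^{S_n}\ge E\Big[\tilde\phi(Y)-\frac{(Y-\gamma U)^2}{2a}\Big].
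\]
As $\gamma\to1$, the right side tends to $E\phi(U)=c$. \qed

\section{Proof of Lemma \ref{lem:base}}\label{app:base}

For the potential $\lambda_1|x|+\lambda_2x^2$, the minimizer is $0$ when $|y|\le a\lambda_1$, and it is $x>0$ when $y=x+a(\lambda_1+2\lambda_2x)$. By symmetry,
\begin{equation}\label{eq:explicit}
e^{A(\lambda,t)-t}=2\int_0^{a\lambda_1}e^{-y^2/2a}\,dy+2(1+2a\lambda_2)\int_0^\infty e^{-\lambda_1x-\lambda_2x^2-a(\lambda_1+2\lambda_2x)^2/2}\,dx .
\end{equation}
Up to normalization, the first term is the mass of $\{U=0\}$, and the second term displays the density of $|U|$ on $(0,\infty)$.

\medskip\noindent\emph{The minimizer.}
By \eqref{eq:explicit}, $A$ is smooth when $\lambda_1,\lambda_2>0$, and $A$, $\nabla_\lambda A$ and $ET(U)$ are continuous on $Q\times\R$. So the identity $\nabla_\lambda A=-ET(U)$ from \eqref{eq:touch} holds on all of $Q$. By Lemma \ref{lem:single}(i), $T(U)$ is not supported on a line. Hence $\nabla^2_\lambda A$ is positive definite in the interior of $Q$. By Lemma \ref{lem:single}(ii) and the strict form of Jensen's inequality, $A(\cdot,t)$ is strictly convex on all of $Q$.

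By \eqref{eq:Alower}, $\ip\lambda c+A(\lambda,t)\to\infty$ as $\lambda\to0$ or $\lambda\to\infty$, locally uniformly in $(c,t)$. So the minimizer $\lambda(c,t)$ exists, is unique, and is continuous. It is characterized by
\begin{equation}\label{eq:kkt}
ET_k(U)\le c_k,\quad\text{with equality if }\lambda_k>0,\qquad k=1,2 .
\end{equation}
Let $\Omega_0$ be the open set on which $\lambda_1,\lambda_2>0$. On $\Omega_0$, the implicit function theorem shows that $\lambda$ and $\Psi$ are smooth, and (i) holds.

\medskip\noindent\emph{Conditions (ii) and (iii).}
Take $c=(1,3)$. If $\lambda_1=0$, then $U$ is a centered Gaussian, and its variance is $3$ by \eqref{eq:kkt}. Then $E|U|=\sqrt{6/\pi}>1$, which contradicts \eqref{eq:kkt}. So $\lambda_1>0$ for all $t$, and $t\mapsto R(c,t)$ is continuous on $\R$.

Next consider $\lambda=(p,0)$ with $0<p<1$. By \eqref{eq:explicit}, the variable $|U|$ conditioned on $U\ne0$ is exponential with mean $1/p$, and
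\[
\frac{P(U=0)}{P(U\ne0)}=b\,e^{b^2/2}\int_0^be^{-z^2/2}\,dz,\qquad b:=p\sqrt{a(t)} .
\]
This ratio takes every positive value as $t$ varies. So there is $t_p$ at which $P(U\ne0)=p$, and then $ET(U)=(1,2/p)$. In particular, at $t=t_p$ the point $(p,0)$ minimizes $\ip\lambda c+A(\lambda,t)$ along the axis $\lambda_2=0$. By \eqref{eq:kkt}, it is the global minimizer if and only if $2/p\le3$. Hence
\[
R(c,t_{3/4})=0\qquad\text{and}\qquad R(c,t_{1/2})>0 .
\]
Since $R(c,\cdot)$ is continuous, and smooth where it is positive, there is a $t$ at which $R>0$ and $R_t\ne0$. At this point $c_1+Rc_2=1+3R>1+2R$. After decreasing $c_1$ slightly, we obtain a point of $\Omega_0$ that satisfies (ii) and (iii). Let $\Omega$ be the open set of all such points.

\medskip\noindent\emph{Condition (iv).}
Let $(c,t)\in\Omega$. The set $C=\{c':c'\le c\}$ is admissible, so $\{K_n(C)\}$ has a profile by Lemma \ref{lem:admissible}. By (i) and Lemma \ref{lem:single}(iii), its function $\Lambda$ agrees with $\Psi(c,\cdot)$ near $t$. Lemma \ref{lem:strict} then gives $0<\Psi_t<1$ and $\Psi_{tt}>0$. \qed

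\end{document}
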